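# Semi-Random Noisy-OR Networks Are Learnable in Polynomial Time, Even When Dense and Overcomplete

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy-OR network explains $n$ binary symptoms by $m$ independent hidden causes. Existing polynomial-time learning algorithms need either a special graph, or very rare causes together with i.i.d. weights. In the latter case the guarantee includes an error that more data does not remove. Halpern and Sontag (2013) asked whether a broader family of structures can be learned efficiently. We answer this question for semi-random weights. Our algorithm applies to every graph in which each cause has $n^{\Omega(1)}$ children, including fully connected graphs with any polynomial number of causes. It requires only $n^{\Omega(1)}$ weights of each cause to be random, and it does not know which ones they are. If the random weights range over the full scale of their cause, the priors may be arbitrary. If they range over a window of constant length, as under a constant-size perturbation of an arbitrary network, the priors must lie below a constant. In both regimes we recover the number of causes and all parameters to any inverse-polynomial accuracy. The main step is to show that a linear combination of constant-order log-moments, with polynomially bounded coefficients, cancels all causes but one and turns that one into a pure exponential. Linear programs then detect these exponentials.

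## 1 Introduction

The two-layer noisy-OR network [1] is a basic latent variable model for binary data, best known through the QMR-DT system for medical diagnosis [2]. Each hidden cause is present independently of the others. Each present cause tries independently to switch on each of its children. The learner sees only the symptoms, and must find the causes, their frequencies and their effects.

Many latent variable models can be learned by decomposing a low-rank moment tensor. In a noisy-OR network the contributions of the causes multiply, so the natural moment tensors have up to $2^m$ components. Taking logarithms makes the contributions add, but each cause then contributes a tensor of high rank. This paper shows how to separate these contributions without treating the nonlinearity as noise.

**Related works.** Kearns and Mansour [3] learn the structure when each symptom has boundedly many parents and the parameters are restricted. Halpern and Sontag [4] learn the parameters of a known graph that can be peeled using triplets of symptoms coupled by a single cause. For other graphs, including fully connected ones, they use a grid search that can be exponential in the number of parents. They leave open whether a larger family of structures admits an efficient algorithm. Jernite et al. [5] handle unknown graphs that can be peeled using quartets, and Halpern et al. [6] assume anchor symptoms.

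The closest work is that of Arora, Ge, Ma and Risteski [7]. Their weights are i.i.d. and nonzero with probability $q$, there are $m\le n$ causes, and the common prior is $p\lesssim 1/(qm)$. They treat the higher-order terms of the log-moments as a systematic error, and recover each weight vector with relative error $\widetilde O(p\sqrt{qm})$. This bound does not improve with the sample size. Identifiability of related product and Boolean factor models is studied in [8, 9, 10].

We use several established ideas. Additivity of log-transforms over independent sources is the basis of [11, 12], where the transform can be differentiated at arbitrary points. Leave-one-out bounds for random tensors are standard in smoothed analysis [13]. Recognizing exponentials through shifts is the principle of Prony's method and ESPRIT [14]. Assembling components from low-dimensional views appears, for example, in [15].

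**Problem setup.** The causes $h_j\sim\mathrm{Bernoulli}(p_j)$, $j\in[m]$, are independent. Given $h$, the symptoms $x_i\in\{0,1\}$, $i\in[n]$, are independent with

$$
\mathbb P(x_i=0\mid h)=\exp\Big(-b_i-\sum_{j=1}^m w_{ij}h_j\Big).
$$

Here $b_i\ge0$ is a leak and $w_{ij}\ge0$ is a weight, with $w_{ij}=0$ for a missing edge. From i.i.d. copies of $x$, we want to recover $m$ and $(p,w,b)$ up to a permutation of the causes.

The network is semi-random. For each cause $j$, an adversary chooses a *cap* $T_j$, a *window* $J_j\subseteq[0,T_j]$, which is an interval of length $\sigma T_j$, and a set of symptoms called the *probes* of $j$. It fixes the priors, the leaks, and all non-probe weights $w_{ij}\in[0,T_j]$. The probe weights are then drawn independently, with $w_{ij}$ uniform on $J_j$. The learner is not told the caps, windows or probes.

**Technical challenges.** Write $w_j(S)=\sum_{i\in S}w_{ij}$. The log-moments are

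$$
F(S):=\log\mathbb P(x_i=0\ \forall i\in S)=-b(S)+\sum_{j=1}^m\log\big(1-p_j+p_je^{-w_j(S)}\big).\tag{1}
$$

This is a sum of ridge functions, but we can evaluate it only at sparse Boolean points. Adding a symptom moves every cause by an unknown amount, so derivatives are unavailable. Moreover, the nonlinear terms of a frequent cause can be much larger than the entire contribution of a rare one.

Our algorithm therefore searches over linear combinations of values of $F$. To exclude false solutions, the analysis must control each ridge function over its whole range, whereas the probes explore only the window. This leads to two regimes, in which $W$ is a constant upper bound on the weights.

**Regime 1.** The windows are full, that is, $\sigma=1$. The priors are arbitrary.

**Regime 2.** The constant $\sigma\in(0,1)$ is arbitrary and all caps equal $W$. Every prior is at most a constant $p_0>0$ specified in Section 3.2.

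**Contributions.**

**(C.1) Polynomial-time learning without structural assumptions beyond degree.** In either regime, $m^{1/\ell}$ times a polylogarithmic number of probes per cause suffice, where $\ell\ge2$ is any fixed integer. The algorithm uses marginals of at most $2\ell+1$ symptoms (Theorem 4).

**(C.2) Isolation of one cause.** We construct a linear functional of the log-moments that equals $e^{\pm w_j(S)}$ to any inverse-polynomial accuracy. Its coefficients are polynomially bounded, even when the priors and caps vary over polynomial ranges (Theorem 2).

**(C.3) Random and smoothed networks.** The result covers arbitrary graphs with random weights, arbitrary networks with a vanishing fraction of weights resampled, and perturbed networks with rare causes (Corollary 2).

*Table 1: Polynomial-time guarantees for noisy-OR networks.*

| | Graph | Weights | Priors | Error |
|---|---|---|---|---|
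| [4, 5] | peelable by triplets or quartets | nondegenerate | arbitrary | vanishing |
| [7] | random, $m\le n$ | i.i.d. | $p\lesssim1/(qm)$ | $\widetilde O(p\sqrt{qm})$ |
| Regime 1 | any, $n^{\Omega(1)}$ children per cause | semi-random, full window | arbitrary | any $1/\mathrm{poly}(n)$ |
| Regime 2 | any, $n^{\Omega(1)}$ children per cause | semi-random, constant window | at most $p_0$ | any $1/\mathrm{poly}(n)$ |

**Outline.** Section 2 states the assumptions and estimates $F$. Section 3 develops the algorithm and its guarantee. Section 4 discusses what remains open. All proofs are in Appendix A.

**Notation.** For a vector $z$ indexed by symptoms, $z(S)=\sum_{i\in S}z_i$. We write $w_j=(w_{ij})_{i\in[n]}$ and $w_{I,j}=(w_{ij})_{i\in I}$. The integer $\ell\ge2$ and the numbers $W\ge1$ and $\sigma\in(0,1]$ are fixed and known. Constants $C,c>0$ depend only on these and on any exponents fixed in the statement at hand. Every statement assumes that the size parameter $N$ below exceeds such a constant.

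## 2 Preliminaries

One known parameter $N$ bounds the size of the problem and the inverse accuracy.

**(A.1) Size and signal.** We have $n,m\le N$, $p_j\in[1/N,1-1/N]$ and $T_j\in[1/N,W]$.

**(A.2) Probes.** Each cause has at least $D=m^{1/\ell}\log^{10}N$ probes.

**(A.3) No saturated symptoms.** The realized network has $\mathbb P(x_i=0)\ge1/N$ for every $i$.

Some form of (A.3) is needed, since otherwise a symptom can be on in every sample. By Jensen's inequality, it holds whenever $b_i+\sum_jp_jw_{ij}\le\log N$.

**Proposition 1.** *Under (A.1) and (A.3), for every fixed $a\ge1$, a polynomial number of samples gives estimates satisfying $|\widehat F(S)-F(S)|\le N^{-a}$ for all $|S|\le2\ell+1$, with probability at least $1-1/(2N)$.*

It is convenient to rescale the weights to $\xi_{ij}=w_{ij}/T_j\in[0,1]$. Put $s_j=-1$ if $p_j\le1/2$, and $s_j=1$ otherwise. Define

$$
\rho_j=\min\Big\{\frac{p_j}{1-p_j},\frac{1-p_j}{p_j}\Big\}\in[1/N,1],
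\qquad
g_j(u)=\log\big(1+\rho_je^{s_jT_ju}\big).
$$

By (1), $F(S)$ equals $\sum_jg_j(\xi_j(S))$ plus a constant and an additive function of $S$.

Let $\Omega=\{u\in\mathbb C:\operatorname{dist}(u,[0,\ell])<\sigma/(2W)\}$. Let $\mathcal H(B)$ be the class of functions that are holomorphic on $\Omega$, real on the real axis, and bounded by $B$. For $u\in\Omega$ and real $t$, the number $1+\rho_je^{s_jT_j(u+t)}$ has real part at least $1$. Hence $g_j(\cdot+t)\in\mathcal H(C)$ for all $t\in[0,\ell+1]$.

## 3 Learning the Network

### 3.1 Separating the Causes

The algorithm assigns each symptom independently and uniformly to one of $5\ell$ *parts*. It groups the parts into five *blocks* of $\ell$ parts each. For a block $\mathcal B$, we write $A\in\mathcal B$ when $A$ consists of one symptom from each of its parts. Functions of $A\in\mathcal B$ are thus arrays with $\ell$ indices.

Let $\Pi$ subtract the mean along each index of such an array. It is an orthogonal projection, and its operator norms for $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are at most $2^\ell$. It annihilates every array that does not depend on one of the indices. Since $\ell\ge2$, it annihilates additive functions, including the leaks.

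Set $K=\lceil\log^2N\rceil$ and $\delta=N^{-5}$. Let $E_j=(\ell/T_j)J_j$, an interval of length $\ell\sigma$ in $[0,\ell]$.

**Definition 1 (Separation).** A network with a partition is *separated* if the following hold for every cause $j$.

**(S1)** On each block, all real polynomials $P_1,\dots,P_m$ of degree at most $K$ satisfy

$$
\sup_{E_j}|P_j^{(\ell)}|\le\sqrt N\,\Big\|\Pi\sum_{j'}P_{j'}(\xi_{j'}(\cdot))\Big\|_\infty .
$$

**(S2)** Each part contains a symptom $i$ with $\xi_{ij}\ge\sigma/2$.

**(S3)** There are two symptoms $c,c'$, called a *signature* of $j$, such that $w_{cj}\ge\delta$ and

$$
\Big|\frac{w_{c'j}}{w_{cj}}-\frac{w_{c'j'}}{w_{cj'}}\Big|\ge\delta
\quad\text{for every }j'\ne j\text{ with }w_{cj'}>0.
$$

**Theorem 1.** *Under (A.1) and (A.2), the network is separated with probability at least $1-1/(2N)$.*

The factor in (S1) is not exponential in $K$. This lets us pass from polynomials to analytic functions with large bounds.

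**Corollary 1.** *There is $\gamma=\gamma(\ell,W,\sigma)\in(0,1]$, with $\gamma=1$ when $\sigma=1$, such that the following holds in a separated network. Let $B$ and $1/\eta$ be at most a fixed power of $N$. If $H_1,\dots,H_m\in\mathcal H(B)$ and $\|\Pi\sum_jH_j(\xi_j(\cdot))\|_\infty\le\eta$ on some block, then*

$$
\max_j\sup_{[0,\ell]}|H_j^{(\ell)}|\le N\eta^\gamma B^{1-\gamma}.
$$

### 3.2 Recovering the Directions

For an array $y$ on a block $\mathcal B$ and a set $S$ of symptoms outside that block, define

$$
\Phi_y(S)=\sum_{A\in\mathcal B}(\Pi y)_A\,F(A\cup S).
$$

Define $\widehat\Phi_y$ in the same way from $\widehat F$. The constant in Regime 2 is

$$
p_0=\tfrac12(W/C_0)^{2/\gamma},\qquad\text{where }C_0=4e^{2\ell W+1}/\sigma .
$$

Throughout this subsection, the network is separated, satisfies (A.1), and belongs to one of the two regimes.

**Theorem 2.** *There is $\lambda=\lambda(\ell,W,\sigma)$ with $(1-\gamma)\lambda\le\gamma/2$ such that the following holds. Fix $\alpha\ge1$ and put $B=N^{\lambda(\alpha+1)+2\ell+3}$. For every block and every cause $j$, there is $y$ with $\|y\|_1\le B$ such that*

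$$
|\Phi_y(S)-e^{s_jw_j(S)}|\le N^{-\alpha}
$$

*for all $S$ outside the block with $|S|\le\ell+1$.*

The array $y$ depends on the unknown network. However, an exponential satisfies linear equations, so we can search for $y$ after guessing just two or three weights.

**The shift test.** Let $I$ be a set of two or three symptoms, and let $v\in[-W,W]^I$. Choose two blocks $\mathcal B,\mathcal B'$ that avoid $I$. Accept $v$ if, for some $A_0\in\mathcal B'$, the following linear program in $y\in\mathbb R^{\mathcal B}$ is feasible:

$$
\begin{aligned}
&\|y\|_1\le B,\qquad
\sum_{S\subseteq A_0}(-1)^{\ell-|S|}\widehat\Phi_y(S)\ge N^{-\ell-1},\\
&\big|\widehat\Phi_y(A\cup\{i\})-e^{v_i}\widehat\Phi_y(A)\big|\le N^{1-\alpha}
\qquad(A\in\mathcal B',\ i\in I).
\end{aligned}\tag{2}
$$

**Theorem 3.** *Fix $a\ge1$, put $\alpha=\lceil2(a+3\ell+9)/\gamma\rceil$, and suppose that $\widehat F$ has error at most $N^{-\alpha}/B$. Let $\mathcal L_a(I)$ be the accepted points of a grid of mesh $N^{-\alpha}$ in $[-W,W]^I$. There is a constant $a^*=a^*(a)$ such that:*

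*(a) For every cause $j$, some $v\in\mathcal L_a(I)$ satisfies $\|v-s_jw_{I,j}\|_\infty\le N^{-a}$.*

*(b) For every $v\in\mathcal L_a(I)$, there are a cause $j$ and a real number $\chi$ with $|\chi|\le N^{a^*}$ and $\|v-\chi w_{I,j}\|_\infty\le N^{-a}$.*

The lists describe the directions of the weight vectors on every triple of symptoms. Signatures let us join these descriptions. Write $t_j=\|w_j\|_\infty$ and $z_j=w_j/t_j$.

**Proposition 2.** *Fix $a\ge21$. From estimates $\widehat F$ of sufficiently small inverse-polynomial error, one can compute in polynomial time the number $m$ and vectors $\widehat z_j\in[0,1]^n$ with $\|\widehat z_j-z_j\|_\infty\le N^{-a}$, up to a permutation.*

### 3.3 Recovering All Parameters

Once the directions are known, each cause has two unknowns left, namely $p_j$ and $t_j$. One further linear program fits all the ridge functions together. A two-dimensional grid search then decodes each of them. Appendix A.7 gives the details.

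**Theorem 4.** *Assume (A.1), (A.2) and either regime. There is an algorithm that uses $N^{C}$ samples and time, where $C=C(\ell,W,\sigma)$, with the following guarantee. Except with probability $1/N$ over the probe weights, the partition and the sample, if (A.3) holds, then it outputs $m$ and estimates satisfying*

$$
\max_{i,j}\big\{|\widehat p_j-p_j|,\ |\widehat w_{ij}-w_{ij}|,\ |\widehat b_i-b_i|\big\}\le1/N
$$

*after a permutation of the causes. It uses only marginals of at most $2\ell+1$ symptoms.*

Below, a law has *density at least* $\kappa$ on an interval if it dominates $\kappa$ times Lebesgue measure there.

**Corollary 2.** *Fix $\mu,\kappa\in(0,1]$ and $r,W\ge1$. Let $m\le n^r$, and let the priors lie in $[n^{-r},1-n^{-r}]$. In each model below, with probability $1-O(1/n)$, the parameters are recovered to accuracy $n^{-r}$ in time and sample size $\mathrm{poly}(n)$ whenever $\min_i\mathbb P(x_i=0)\ge n^{-r}$.*

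*(a) The graph is arbitrary, with at least $n^\mu$ children per cause. The edge weights are independent. Those of cause $j$ lie in $[0,T_j]$ and have density at least $\kappa/T_j$ there, where $T_j\in[n^{-r},W]$.*

*(b) An arbitrary matrix in $[0,W]^{n\times m}$ is given. Each entry is independently replaced, with probability $n^{\mu-1}$, by a uniform draw from $[0,W]$.*

*(c) The graph is as in (a). The edge weights are independent and lie in $[0,W]$. Each has density at least $\kappa$ on some interval of length $\kappa$, which may depend on the edge. The priors are at most a positive constant depending on $\mu,\kappa,r,W$.*

We make three remarks on these results.

**(i)** Case (c) includes constant-size uniform or truncated Gaussian perturbations of arbitrary edge weights. After conditioning on the graph, it also includes the model of [7] when $qn\ge n^{\Omega(1)}$, the prior is below our constant, and the law of a nonzero weight has density bounded below on some interval. For those networks, the systematic error is replaced by any inverse polynomial.

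**(ii)** With bounded leaks, case (a) covers fully connected networks with $m=n^{10}$, weights of order one and $\sum_jp_j=O(\log n)$. It also covers fully connected networks with priors $1/2$ and weights of order $1/m$. Both kinds of causes may occur in the same network.

**(iii)** The randomness cannot simply be dropped. If each cause has the same weight on all symptoms and there are no leaks, then $F(S)$ depends only on $|S|$. The distribution is then described by $n$ numbers, so the $2m$ parameters are not identifiable when $2m>n$.

## 4 Discussion

Dense overlap between causes is not a computational obstacle to learning a noisy-OR network, once a small part of each weight vector is random.

**Implications.** Anchors and singly coupled sets of symptoms are not needed for polynomial-time learning. The graph and the number of causes need not be known either. Thresholding $\widehat w$ at $1/N$ finds every edge of weight above $2/N$ and reports no false edge.

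**Limitations and future directions.**

1. The exponent is large and the algorithm uses fine grids. We do not propose it as a practical method.
2. We do not cover unbounded weights, purely discrete weight laws, or causes with only a few children. Our assumptions therefore do not contain those of [4, 5, 7].
3. We leave open narrow windows with arbitrary priors, and additive perturbations of inverse-polynomial size. Corollary 2(b) allows inverse-polynomial smoothing only in the resampling sense.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1

Each $\mathbb P(x_i=0\mid h)$ is a nonnegative decreasing function of the independent bits $h_j$. By Harris's inequality, such functions are positively correlated. Hence $\mathbb P(x_i=0\ \forall i\in S)\ge N^{-|S|}$.

Take $N^{2a+4\ell+3}$ samples. By Hoeffding's inequality, each empirical probability has error at most $N^{-a-2\ell-1}/2$, except with probability $2e^{-N/2}$. Its relative error is then at most $N^{-a}/2$. Take logarithms and a union bound over the sets $S$. ∎

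### A.2 Proof of Theorem 1

By a Chernoff bound, every cause has at least $d=\lceil D/(10\ell)\rceil$ probes in every part, except with probability $5\ell m\,e^{-D/(40\ell)}$. Condition on such a partition, and select $d$ probes of each cause in each part.

**Step 1 - Conditions (S2) and (S3).** A probe falls in the upper half of its window with probability $1/2$. So (S2) fails with probability at most $5\ell m2^{-d}$.

Let $c,c'$ be two fixed probes of $j$. Then $\mathbb P(w_{cj}<\delta)\le N\delta/\sigma$. Given all other weights, $w_{c'j}/w_{cj}$ is uniform on an interval of length at least $\sigma$. It is within $\delta$ of another cause's ratio with probability at most $2m\delta/\sigma$. Thus (S3) fails with probability $O(N^{-3})$.

**Step 2 - Random tensors.** Fix a cause $j$ and a block, and condition on the weights of all other causes. Restrict arrays to the selected probes of $j$, so that they lie in $(\mathbb R^d)^{\otimes\ell}$. Let $\Pi_0$ be the centering projection on this smaller space. The subspace

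$$
U=\Pi_0\operatorname{span}\{\xi_{j'}(\cdot)^k:j'\ne j,\ 0\le k\le K\}
$$

is now fixed and has dimension at most $m(K+1)$.

Let $\varphi_0=1,\varphi_1,\dots,\varphi_K$ be the orthonormal Legendre polynomials for the uniform law on $J_j/T_j$. On that interval, $|\varphi_k|\le\sqrt{2K+1}$ and $|\varphi_k'|\le CK^{5/2}$. Let $X^{(s)}\in\mathbb R^d$ hold the scaled probe weights in part $s$. Let $V$ be the matrix with columns

$$
V_{\mathbf k}=\varphi_{k_1}(X^{(1)})\otimes\cdots\otimes\varphi_{k_\ell}(X^{(\ell)}),
\qquad \mathbf k\in[K]^\ell .
$$

By Hoeffding's inequality, all empirical means of $\varphi_k$ and $\varphi_k\varphi_{k'}$ in all parts are within $1/(4K)$ of their expectations, except with probability $CK^2e^{-cd/K^4}$. In that case the empirical covariance of $(\varphi_1,\dots,\varphi_K)$ in each part has least eigenvalue at least $1/2$. Taking tensor products gives

$$
\|\Pi_0V\beta\|_2\ge(d/2)^{\ell/2}\|\beta\|_2\qquad\text{for all }\beta.\tag{3}
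$$

**Step 3 - Near-orthogonality to the other causes.** Independent centered variables $Y_i$ bounded by $L$ satisfy $\|\sum_ia_iY_i\|_{L^K}\le CL\sqrt K\|a\|_2$. Apply this conditionally, one index at a time, together with Minkowski's inequality in the form

$$
\Big\|\big(\textstyle\sum_ia_i^2\big)^{1/2}\Big\|_{L^K}\le\big(\textstyle\sum_i\|a_i\|_{L^K}^2\big)^{1/2}.
$$

For a fixed unit tensor $u$, this gives $\|\langle u,V_{\mathbf k}\rangle\|_{L^K}\le(CK)^\ell$. By Markov's inequality, $|\langle u,V_{\mathbf k}\rangle|\le e(CK)^\ell$ except with probability $e^{-K}$.

Take a union bound over $\mathbf k$ and an orthonormal basis of $U$. Since $d\ge c\,m^{1/\ell}K^5$, we obtain

$$
\|\operatorname{Proj}_UV\|_F^2\le CmK^{3\ell+1}\le\tfrac14(d/2)^\ell.\tag{4}
$$

The failure probabilities in Steps 2 and 3, summed over all causes and blocks, are smaller than every fixed power of $1/N$.

**Step 4 - Condition (S1).** Let $Z=\sum_{j'}P_{j'}(\xi_{j'}(\cdot))$, and let $Z_0$ be its restriction to the selected probes. Expand

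$$
P_j(u_1+\dots+u_\ell)=\sum_{\mathbf k\in\{0,\dots,K\}^\ell}\beta_{\mathbf k}\prod_s\varphi_{k_s}(u_s),\tag{5}
$$

and let $\beta$ collect the coefficients with $\mathbf k\in[K]^\ell$. The projection $\Pi_0$ removes all other terms. Hence $\Pi_0Z_0\in\Pi_0V\beta+U$. Since $\operatorname{Proj}_U\Pi_0=\operatorname{Proj}_U$, (3) and (4) give

$$
\|\Pi_0Z_0\|_2\ge\tfrac12(d/2)^{\ell/2}\|\beta\|_2 .
$$

The array $Z-\Pi Z$ is a sum of arrays that each ignore one index, so $\Pi_0$ annihilates its restriction. Thus $\|\Pi_0Z_0\|_2\le d^{\ell/2}\|\Pi Z\|_\infty$, and $\|\beta\|_2\le C\|\Pi Z\|_\infty$.

Finally, differentiate (5) once in each variable. Only the terms in $\beta$ survive, and Cauchy–Schwarz yields

$$
\sup_{E_j}|P_j^{(\ell)}|\le CK^{3\ell}\|\beta\|_2\le\sqrt N\,\|\Pi Z\|_\infty .\qquad∎
$$

### A.3 Proof of Corollary 1

The Chebyshev coefficients on $[0,\ell]$ of a function $H\in\mathcal H(B)$ are at most $2Be^{-ck}$ in absolute value [16, Theorem 8.1]. The $\ell$-th derivative of the $k$-th Chebyshev polynomial is at most $Ck^{2\ell}$ there. Truncating the series therefore gives a real polynomial $P$ of degree at most $K$ with

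$$
\sup_{[0,\ell]}\big(|H-P|+|H^{(\ell)}-P^{(\ell)}|\big)\le CBe^{-cK}.\tag{6}
$$

The right side is smaller than every fixed power of $1/N$. Applying (S1) to these polynomials gives $\sup_{E_j}|H_j^{(\ell)}|\le2\sqrt N\eta$. If $\sigma=1$, then $E_j=[0,\ell]$ and we are done.

Otherwise, let $\Omega'$ be the neighborhood of $[0,\ell]$ with half the radius of $\Omega$. Cauchy's estimate gives $|H_j^{(\ell)}|\le CB$ on $\Omega'$.

We use the two-constants theorem [17, Section 4.3]. If a holomorphic function is bounded by $M_1$ on $\Omega'$ and by $M_0\le M_1$ on an interval $E\subseteq[0,\ell]$, then it is bounded by $M_0^{\omega}M_1^{1-\omega}$. Here $\omega$ is the harmonic measure of $E$ in $\Omega'\setminus E$, extended by $1$ on $E$. It has a positive minimum on $[0,\ell]$.

Every $E_j$ contains one of the finitely many intervals $[k\sigma/2,(k+1)\sigma/2]\subseteq[0,\ell]$. Let $\gamma$ be the least of the corresponding minima. Then

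$$
\sup_{[0,\ell]}|H_j^{(\ell)}|\le(2\sqrt N\eta)^\gamma(CB)^{1-\gamma}\le N\eta^\gamma B^{1-\gamma}.
$$

If $2\sqrt N\eta>CB$, the same bound follows from Cauchy's estimate alone. ∎

### A.4 Proof of Theorem 2

Fix $j$, and drop it from $g_j,\rho_j,s_j,T_j$.

**Step 1 - Cancelling the other causes.** Fix $t\in E_j$. By (S1), the map

$$
\Pi\sum_{j'}P_{j'}(\xi_{j'}(\cdot))\ \longmapsto\ P_j^{(\ell)}(t)
$$

is a well-defined linear functional of norm at most $\sqrt N$ for $\|\cdot\|_\infty$. By the Hahn–Banach theorem, it is represented by an array $y_t$ with $\|y_t\|_1\le\sqrt N$. Apply (6) to each function $g_{j'}(\cdot+\xi_{j'}(S))$. For $S$ as in the theorem, this gives

$$
|\Phi_{y_t}(S)-g^{(\ell)}(\xi_j(S)+t)|\le CN^{3/2}e^{-cK}.\tag{7}
$$

**Step 2 - Building an exponential from sigmoids.** We use rational interpolation with prescribed poles, a classical device [18]. Let $k$ be an integer chosen below, and put $\tau=\sigma Te^{-\ell W}/k$. As $t$ ranges over $E_j$, the value $e^{-sTt}$ covers an interval of length at least $k\tau$. Choose $u_1,\dots,u_k\in E_j$ so that the numbers $d_i=e^{-sTu_i}$ form an arithmetic progression with step $\tau$.

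Put $r_i=d_i/\rho$ and $z=e^{sTu}$. Then $g'(u+u_i)=sT\,z/(z+r_i)$. Define $c_i$ by the partial fraction expansion

$$
1-\prod_{i=1}^k\frac{z-1}{z+r_i}=\sum_{i=1}^k\frac{c_i}{z+r_i}.\tag{8}
$$

Computing residues gives

$$
|c_i|=\frac{(d_i+\rho)^k}{\rho\,\tau^{k-1}(i-1)!\,(k-i)!}.
$$

We have $d_i+\rho\le2e^{\ell W}$, $\sum_i1/((i-1)!(k-i)!)=2^{k-1}/(k-1)!$ and $k^{k-1}/(k-1)!\le e^k$. Therefore

$$
\sum_i|c_i|\le\rho^{-1}(C_0/T)^k.\tag{9}
$$

Multiply (8) by $z$. Then apply, $\ell-1$ times, the operator $z\,\frac{d}{dz}=(sT)^{-1}\frac{d}{du}$, which fixes $z$. We obtain

$$
z-(sT)^{-\ell}\sum_ic_i\,g^{(\ell)}(u+u_i)
=\Big(z\frac d{dz}\Big)^{\ell-1}\Big[z\prod_i\frac{z-1}{z+r_i}\Big].\tag{10}
$$

**Step 3 - The error.** Put $q=1-e^{-(\ell+1)T}$ in Regime 1, and $q=2p_0$ in Regime 2. For $u\in[0,\ell+1]$, each factor $(z-1)/(z+r_i)$ has absolute value at most $q$:

- If $s=1$, which occurs only in Regime 1, then $z\ge1$ and the factor is at most $1-1/z$.
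- If $s=-1$, then $z\le1$ and $r_i\ge1/\rho$. The absolute value is at most $\rho(1-z)$, and $\rho\le2p_0$ in Regime 2.

On this range, $z$ is bounded above and below by positive constants. So the first $\ell$ derivatives of each factor are bounded uniformly in $r_i>0$. By the product rule, the right side of (10) is at most $Ck^\ell q^{k-\ell+1}$ in absolute value.

Choose

$$
k=\ell+\Big\lceil\frac{(\alpha+1)\log N}{\log(1/q)}\Big\rceil=O(\log N).
$$

The error in (10) is then at most $N^{-\alpha}/2$.

**Step 4 - The coefficients.** Let $\lambda$ be the supremum of $\log(C_0/T)/\log(1/q)$ over $T\in(0,W]$ in Regime 1, and its value at $T=W$ in Regime 2. In Regime 1 it is finite, because the ratio is continuous and tends to $1$ as $T\to0$. In that regime $\gamma=1$. In Regime 2 the choice of $p_0$ gives $\lambda=\gamma/2$. Thus $(1-\gamma)\lambda\le\gamma/2$ in both cases.

Set $y=(sT)^{-\ell}\sum_ic_i\,y_{u_i}$. By (9) and (A.1),

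$$
\|y\|_1\le\sqrt N\,N^{\ell+1}(C_0N)^{\ell+1}N^{\lambda(\alpha+1)}\le B.
$$

The accumulated error from (7) is smaller than every fixed power of $1/N$. Taking $u=\xi_j(S)$ in (10) finishes the proof. ∎

### A.5 Proof of Theorem 3

**Lemma 1.** *Let $G$ be continuous on $[0,\ell+1]$, with $M=\max_{[0,\ell]}|G|>0$. Let $0\le\omega'\le\omega\le1$ with $\omega>0$, and let $|v|,|v'|\le W$. Suppose that, for all $u\in[0,\ell]$,*

$$
|G(u+\omega)-e^vG(u)|\le\vartheta M,\qquad
|G(u+\omega')-e^{v'}G(u)|\le\vartheta M.
$$

*Then $|v'-v\omega'/\omega|\le2e^{5W}\vartheta$.*

*Proof.* Choose an interval $[u_0,u_0+\omega]\subseteq[0,\ell]$ that contains a maximizer of $|G|$. Put

$$
R(u)=e^{-vu/\omega}G(u_0+u),\qquad \nu=e^{v'-v\omega'/\omega}.
$$

Then $M'=\sup_{[0,\omega)}|R|\ge e^{-W}M$. For $u\in[0,\omega)$, both $|R(u+\omega)-R(u)|$ and $|R(u+\omega')-\nu R(u)|$ are at most $e^{2W}\vartheta M$. Hence

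$$
\big|R\big((u+\omega')\bmod\omega\big)-\nu R(u)\big|\le2e^{2W}\vartheta M.
$$

Rotation by $\omega'$ is a bijection of $[0,\omega)$. Comparing suprema therefore gives $|1-\nu|M'\le2e^{2W}\vartheta M$. The claim follows from $|\log\nu|\le e^{2W}|1-\nu|$. ∎

**Step 1 - Part (a).** Take $y$ from Theorem 2, and let $v$ be the grid point nearest to $s_jw_{I,j}$. The shift constraints in (2) hold with error $CN^{-\alpha}$.

By (S2), choose $A_0\in\mathcal B'$ with $\xi_{ij}\ge\sigma/2$ for all $i\in A_0$. The alternating sum in (2) is within $CN^{-\alpha}$ of $\prod_{i\in A_0}(e^{s_jw_{ij}}-1)$. This product has absolute value at least $cN^{-\ell}$. So one of $y$ and $-y$ is feasible.

**Step 2 - A feasible point involves some cause.** Let $y$ be feasible for $v$. Then $\Phi_y(S)=\sum_jH_j(\xi_j(S))$, where

$$
H_j(u)=\sum_{A\in\mathcal B}(\Pi y)_A\,g_j(u+\xi_j(A)).
$$

Replacing $\widehat\Phi_y$ by $\Phi_y$ changes each constraint by at most $CN^{-\alpha}$. The alternating sum of $H_j(\xi_j(S))$ over $S\subseteq A_0$ is the integral of $H_j^{(\ell)}(u_1+\dots+u_\ell)$ over the box $\prod_{i\in A_0}[0,\xi_{ij}]$. This box has volume at most $1$. Consequently, for some cause $j$, the function $G=H_j^{(\ell)}$ satisfies

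$$
M:=\max_{[0,\ell]}|G|\ge\tfrac12N^{-\ell-2}.
$$

**Step 3 - That cause satisfies the shift equations.** Fix $i\in I$. Apply Corollary 1 on $\mathcal B'$ to the functions

$$
H_{j'}(\cdot+\xi_{ij'})-e^{v_i}H_{j'}\in\mathcal H(CB),\qquad j'\in[m],
$$

with $\eta=2^{\ell+1}N^{1-\alpha}$. Since $(1-\gamma)\lambda\le\gamma/2$, we get

$$
\sup_{u\in[0,\ell]}|G(u+\xi_{ij})-e^{v_i}G(u)|\le N^{-\gamma\alpha/2+2\ell+6}\le\vartheta M,
\qquad\vartheta:=2N^{-a-1}.\tag{11}
$$

**Step 4 - Part (b).** We have $|G'|\le C_1B$ on $[0,\ell+1]$ for a constant $C_1$. Evaluating (11) at a maximizer of $|G|$ gives

$$
|v_i|\le e^W(\vartheta+C_1B\xi_{ij}/M)\qquad(i\in I).
$$

Let $\omega=\xi_{i_0j}$ be the largest of the $\xi_{ij}$, $i\in I$. If $C_1B\omega/M\le\vartheta$, then $\|v\|_\infty\le N^{-a}$ and we take $\chi=0$.

Otherwise $\omega>0$, and we take $\chi=v_{i_0}/(\omega T_j)$. Then $|\chi|\le CBN^{\ell+3}$, which is at most a fixed power of $N$. Lemma 1 and (11) give $|v_i-\chi w_{ij}|\le2e^{5W}\vartheta\le N^{-a}$ for every $i\in I$. ∎

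### A.6 Proof of Proposition 2

We use the following elementary bound. If $v\in[-W,W]^I$, $|v_c|\ge\tau>0$ and $\|v-\chi w_{I,j}\|_\infty\le\varepsilon\le\tau/2$, then $w_{cj}>0$ and

$$
\Big|\frac{v_i}{v_c}-\frac{w_{ij}}{w_{cj}}\Big|\le\frac{4W\varepsilon}{\tau^2}\qquad(i\in I).\tag{12}
$$

**Step 1 - The procedure.** Put $\delta'=\delta N^{-a^*(16)}/8$. Choose a constant $a'$ such that $\varepsilon':=4WN^{-a'}/\delta'^2\le N^{-a-1}$.

A *seed* is an ordered pair $(c,c')$ together with a ratio $r=v_{c'}/v_c$, where $v\in\mathcal L_{16}(\{c,c'\})$ and $|v_c|\ge\delta/2$. For each seed and each symptom $i$, form the set

$$
Z_i=\Big\{\frac{v_i}{v_c}\ :\ v\in\mathcal L_{a'}(\{c,c',i\}),\ \ |v_c|\ge\delta',\ \ \Big|\frac{v_{c'}}{v_c}-r\Big|\le\frac\delta4\Big\}.
$$

Keep the seed if every $Z_i$ has diameter at most $2\varepsilon'$. For a kept seed, form a vector by picking one element of each $Z_i$. All these steps take polynomial time.

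**Step 2 - Every kept seed gives a cause.** By Theorem 3(b) and (12), each seed has a cause $j$ with

$$
w_{cj}\ge2\delta',\qquad |r-w_{c'j}/w_{cj}|\le\delta/8.
$$

By Theorem 3(a) and (12), each $Z_i$ then contains a point within $\varepsilon'$ of $w_{ij}/w_{cj}$. If the seed is kept, its vector is therefore within $3\varepsilon'$ of $w_j/w_{cj}$.

**Step 3 - Every cause has a kept seed.** Let $(c,c')$ be a signature of $j$. By Theorem 3(a) and (12), this pair has a seed with $|r-w_{c'j}/w_{cj}|\le\delta/8$.

Take any $v$ that contributes to some $Z_i$, and let $j'$ be its cause from Theorem 3(b). By (12), the ratios of $j$ and $j'$ on $(c,c')$ differ by at most $\varepsilon'+\delta/4+\delta/8<\delta$. Condition (S3) forces $j'=j$. So all of $Z_i$ lies within $\varepsilon'$ of $w_{ij}/w_{cj}$, and the seed is kept.

**Step 4 - Removing duplicates.** Divide each output vector by its maximum norm and replace negative entries by zero. Since $\|w_j/w_{cj}\|_\infty\ge1$, the result is within $6\varepsilon'\le N^{-a}$ of $z_j$.

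Distinct causes satisfy $\|z_j-z_{j'}\|_\infty>N^{-20}$. Otherwise (12), applied to $z_j$ on its signature with $\tau=\delta/W$, would contradict (S3). Keeping one representative from each group of vectors at mutual distance at most $2N^{-a}$ therefore leaves exactly one vector per cause. ∎

### A.7 Proof of Theorem 4

Let $a$ be a large constant, fixed in Step 2. We work on the event that the network is separated and that $\widehat F$ has the accuracy needed for Proposition 2, with error also at most $N^{-a}$. By Theorem 1 and Proposition 1, the probability that (A.3) holds and this event fails is at most $1/N$. Compute $m$ and the vectors $\widehat z_j$.

**Step 1 - Fitting the ridge functions.** For $\theta=(p,t)\in\Theta=[0,1]\times[0,W]$, put

$$
\psi_\theta(z)=\log(1-p+pe^{-tz}).
$$

With $\theta_j=(p_j,t_j)$, equation (1) reads $F(S)=-b(S)+\sum_j\psi_{\theta_j}(z_j(S))$. All derivatives of $\psi$ of fixed order are bounded on $\Theta\times[0,\ell]$.

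Let $\mathcal G$ be a grid of mesh $N^{-a}$ in $\Theta$. By linear programming, find convex combinations $Q_j$ of the functions $\psi_\theta$, $\theta\in\mathcal G$, such that on the first block

$$
\Big\|\Pi\Big(\widehat F-\sum_jQ_j(\widehat z_j(\cdot))\Big)\Big\|_\infty\le N^{2-a}.
$$

Rounding each $\theta_j$ to the grid gives a feasible point. Every feasible point satisfies

$$
\Big\|\Pi\sum_j(Q_j-\psi_{\theta_j})(z_j(\cdot))\Big\|_\infty\le2N^{2-a}.
$$

By (S2), $1\le T_j/t_j\le2/\sigma$. For $u\in\Omega$ and $t\le W$, the number $tuT_j/t_j$ therefore has imaginary part at most $1$ in absolute value, and bounded real part. It follows that $u\mapsto(Q_j-\psi_{\theta_j})(uT_j/t_j)$ lies in $\mathcal H(C)$. Corollary 1 now gives

$$
\sup_{[0,1]}|Q_j^{(\ell)}-\psi_{\theta_j}^{(\ell)}|\le N^{4-\gamma a}.
$$

Choose $\widehat\theta_j=(\widehat p_j,\widehat t_j)\in\mathcal G$ to minimize the maximum of $|Q_j^{(\ell)}-\psi_\theta^{(\ell)}|$ over a grid of mesh $N^{-a}$ in $[0,1]$. Then

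$$
\sup_{[0,1]}|\psi_{\widehat\theta_j}^{(\ell)}-\psi_{\theta_j}^{(\ell)}|\le N^{5-\gamma a}.\tag{13}
$$

**Step 2 - Decoding the prior and the scale.** The function

$$
\mathcal E(\theta,\theta')=\int_0^1\big(\psi_\theta^{(\ell)}-\psi_{\theta'}^{(\ell)}\big)^2\,dz
$$

is real analytic in a neighborhood of $\Theta^2$. If $p(1-p)t=0$, then $\psi_\theta^{(\ell)}$ vanishes identically. Otherwise it is meromorphic, with poles exactly at

$$
t^{-1}\Big(\log\frac p{1-p}+(2k+1)\pi\mathrm i\Big),\qquad k\in\mathbb Z.
$$

These poles determine $t$ and $p$. Hence $p(1-p)t\,\|\theta-\theta'\|_2^2$ vanishes wherever $\mathcal E$ does on $\Theta^2$.

The Łojasiewicz inequality [19, Theorem 6.4] states that continuous subanalytic functions $f,g$ on a compact subanalytic set, with $f^{-1}(0)\subseteq g^{-1}(0)$, satisfy $|g|^L\le C|f|$ for some $C,L>0$. Thus

$$
\big(p(1-p)t\,\|\theta-\theta'\|_2^2\big)^L\le C\,\mathcal E(\theta,\theta'),
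$$

where $C$ and $L$ depend only on $\ell$ and $W$. We have $p_j(1-p_j)t_j\ge\sigma/(4N^2)$. By (13), a sufficiently large constant $a$ therefore ensures $\|\widehat\theta_j-\theta_j\|_2\le N^{-4}$.

**Step 3 - Weights and leaks.** Set

$$
\widehat w_j=\widehat t_j\widehat z_j,\qquad
\widehat b_i=-\widehat F(\{i\})+\sum_j\psi_{\widehat\theta_j}(\widehat z_{ij}).
$$

Their errors are at most $CN^{-3}\le1/N$.

The algorithm solves $N^{O(1)}$ linear programs of size $N^{O(1)}$. The feasibility proofs leave inverse-polynomial slack, and the analysis of feasible points tolerates errors of that size. It therefore suffices to compute logarithms and exponentials to $O(\log N)$ bits. ∎

### A.8 Proof of Corollary 2

Take $N=n^r$ and $\ell=\lceil4r/\mu\rceil$. For large $n$, condition (A.2) holds once each cause has $n^{\mu/2}$ probes.

In case (a), each edge law is a mixture that gives weight $\kappa$ to the uniform law on $[0,T_j]$. In case (b), each entry law gives weight $n^{\mu-1}$ to the uniform law on $[0,W]$.

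In case (c), each of the given intervals contains a cell $[k\kappa/2,(k+1)\kappa/2]$. For each cause, some cell $J_j$ is contained in the intervals of at least $\kappa n^\mu/(2W)$ of its edges. The laws of those edges give weight $\kappa^2/2$ to the uniform law on $J_j$.

In all three cases, reveal which weights come from the indicated uniform component, and reveal the values of all other weights. By a Chernoff bound, every cause has at least $n^{\mu/2}$ unrevealed weights, except with probability $me^{-cn^\mu}$. Conditionally, these weights are independent and uniform on their windows.

Cases (a) and (b) are now instances of Regime 1. Case (c) is an instance of Regime 2 with $\sigma=\kappa/(2W)$. Theorem 4 applies. ∎
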